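\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Na}{\mathcal{N}_a}
\newcommand{\Qf}{Q_{\mathrm{fix}}}
\newcommand{\Qm}{Q_{\mathrm{min}}}
\newcommand{\Qv}{Q_{\mathrm{vi}}}

\begin{document}
\title[Evaluation bounds for nearly nonexpansive mappings]{Sharp Evaluation
Bounds for Minimum Norm Fixed Points of Nearly Nonexpansive Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H09; 47H10; 47J20; 68Q17}
\keywords{Nearly nonexpansive mapping; minimum norm fixed point; variational
inequality; lower bound; oracle complexity}

\begin{abstract}
Let $T$ be a self-mapping of the unit ball of an infinite-dimensional Hilbert
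space. Suppose that $T$ has a fixed point and is nearly nonexpansive with
respect to a known nonincreasing sequence $\{a_n\}$, and let $m(t)$ be the first
$n$ with $a_n\le t$. We determine how many evaluations of $T$ a deterministic
method needs, in the worst case, to find a point whose residual is at most
$\eps$ and whose squared norm exceeds that of any fixed point by at most $\eps$.
The answer is $\eps^{-1}\bigl(m(\eps^{3/2})+\ln(1/\eps)\bigr)$, up to absolute
constants outside and inside $m$. For strongly monotone Lipschitzian variational
inequalities over the fixed point set, with accuracy measured by residual and
gap, the worst-case answer is $\eps^{-1}m(\eps^2)$, up to constants and one
logarithmic factor. The lower bounds hold for mappings satisfying the hypotheses
of the convergence theorem of Karahan and \"Ozdemir. For $a_n=1/n$ the two
exponents of $1/\eps$ are $5/2$ and $3$, while a small residual alone takes only
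order $1/\eps$ evaluations.
\end{abstract}

\maketitle

\section{Introduction}

In what follows, $H$ is a real Hilbert space with closed unit ball $B$, the set
$C\subset B$ is nonempty, closed and convex, $P_C$ is the metric projection onto
$C$, and $I$ is the identity. We fix a nonincreasing sequence $a=\{a_n\}$ of
nonnegative numbers tending to zero. Following Sahu \cite{sahu}, a mapping
$T:C\to C$ is nearly nonexpansive with respect to $\{a_n\}$ if
\begin{equation}
\|T^nx-T^ny\|\le\|x-y\|+a_n,\qquad x,y\in C,\ n\ge1. \label{nn}
\end{equation}
The asymptotically nonexpansive mappings of Goebel and Kirk \cite{gk} are
examples. We write $\Na(C)$ for the class of mappings that satisfy \eqref{nn}
and have a nonempty fixed point set $\Fix(T)$, and we put
\[
m(t)=\min\{n\ge1:a_n\le t\},\qquad t>0 .
\]

Given a Lipschitzian and strongly monotone operator $G:C\to H$, consider the
variational inequality of finding $x^*\in\Fix(T)$ with
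\begin{equation}
\langle Gx^*,x^*-p\rangle\le0,\qquad p\in\Fix(T). \label{vi}
\end{equation}
For $G=I$ this is the problem of minimizing $\|x\|^2$ over $\Fix(T)$. When $T$
is nonexpansive, these problems are solved by the iterations of Halpern
\cite{halpern} and Yamada \cite{yamada}. For asymptotically nonexpansive
mappings, Schu \cite{schu} replaced $T$ by its powers, and Shimizu and Takahashi
\cite{st} used averages of powers. In 2014, Karahan and \"Ozdemir \cite{ko}
considered a demicontinuous nearly nonexpansive $T$, an operator
$G=\mu F-\rho V$, a nonexpansive $S$, and the method
\begin{equation}
\begin{cases}
y_n=\beta_nSx_n+(1-\beta_n)x_n,\\
x_{n+1}=P_C\left[\alpha_n\rho Vx_n+(I-\alpha_n\mu F)T^ny_n\right].
\end{cases} \label{ko}
\end{equation}
Their theorem asserts strong convergence to the solution of \eqref{vi}. Apart
from demicontinuity and $T\in\Na(C)$, its only hypothesis on $T$ is
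\begin{equation}
\|T^nx-T^{n-1}x\|=o(\alpha_n),\qquad x\in C, \label{ar}
\end{equation}
and its hypotheses on the parameters include $a_n=o(\alpha_n)$ and
$\alpha_{n-1}/\alpha_n\to1$. They single out the minimum norm problem as a
special case.

Step $n$ of \eqref{ko} evaluates $T$ a total of $n$ times. We ask how much of
such work can be saved by any method whatever. No finite number of evaluations
guarantees a small distance to $x^*$ (Remark~\ref{r:dist}), so we use one-sided
tolerances, as is customary in bilevel optimization \cite{zhang}. A point
$x\in C$ is an \emph{$\eps$-fixed point} if $\|x-Tx\|\le\eps$. An $\eps$-fixed
point is an \emph{$\eps$-minimizer} if
\[
\|x\|^2\le\|p\|^2+\eps\qquad\text{for all }p\in\Fix(T),
\]
and it is an \emph{$\eps$-solution} of \eqref{vi} if
\[
\langle Gx,x-p\rangle\le\eps\qquad\text{for all }p\in\Fix(T).
\]

A \emph{method} with $N$ evaluations chooses points $x_1,\dots,x_N\in C$ one at
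a time, receives $Tx_1,\dots,Tx_N$, and returns a point $x_{N+1}\in C$. Each
$x_j$ is an arbitrary deterministic function of the earlier answers and of
$C$, $G$, $a$ and $\eps$. Only $T$ itself can be called, and all other
operations are free. For $\dim H=\infty$, $C=B$ and $G=I$, let $\Qf(\eps)$,
$\Qm(\eps)$ and $\Qv(\eps)$ be the least $N$ for which some method returns,
for every $T\in\Na(B)$, an $\eps$-fixed point, an $\eps$-minimizer and an
$\eps$-solution, respectively.

For nonexpansive mappings, $\Qf(\eps)$ is known to have order $1/\eps$. See
Sabach and Shtern \cite{ss} and Lieder \cite{lieder} for the upper bound, and
Diakonikolas and Wang \cite{dw} and Park and Ryu \cite{pr} for the lower bound.
Recently, Diakonikolas \cite{dia} and Bravo, Cominetti and Lee \cite{bcl}
obtained residual bounds for Lipschitzian mappings that expand distances. For
convex simple bilevel problems, Zhang et al.\ \cite{zhang} showed that the lower
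bounds of the single-level problems are attained up to logarithms. There,
selecting a solution costs little more than finding one. We know of no earlier
lower bound for \eqref{vi} that involves the defects $a_n$.

In this paper we show that, for nearly nonexpansive mappings, selecting a fixed
point can be much more expensive than finding one. Suppressing absolute
constants outside and inside $m$, we prove for every sequence $a$ as above and
all small $\eps$ that
\begin{gather*}
\Qm(\eps)\asymp\frac{m(\eps^{3/2})+\ln(1/\eps)}{\eps},\\
\frac{m(\eps^2)+\ln(1/\eps)}{\eps}\lesssim\Qv(\eps)
\lesssim\frac{m(\eps^2)\ln(1/\eps)}{\eps},\\
\frac1\eps+m(\eps)\lesssim\Qf(\eps)\lesssim\frac1\eps+m(\eps)\ln^3(1/\eps).
\end{gather*}
The first line is the main result. Even for nonexpansive mappings, where
$m\equiv1$, it raises the lower bound $1/\eps$ by a logarithm. The mappings used
in the lower bounds are Lipschitzian and satisfy \eqref{ar}, so the bounds limit
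every deterministic modification of \eqref{ko} under the hypotheses of
\cite{ko}. The upper bounds need neither continuity nor \eqref{ar}.

The idea of the lower bounds is to take a slow contraction and to record the
distance to its fixed point in one extra coordinate. This costs only a small
additive defect, but it forces a method that controls the norm to make real
progress with the contraction.

\section{Preliminaries}

If $z_1,\dots,z_\ell\in H$ have mean $b$, then for every $x\in H$
\begin{equation}
\frac1\ell\sum_i\|x-z_i\|^2-\|x-b\|^2=\frac1\ell\sum_i\|z_i-b\|^2
=\frac1{\ell^2}\sum_{i<j}\|z_i-z_j\|^2. \label{var}
\end{equation}
If $0<\alpha<1$, $y=P_C((1-\alpha)w)$ and $p\in C$, then
\begin{equation}
\|y-p\|^2\le(1-\alpha)\|w-p\|^2-\alpha\left(\|y\|^2-\|p\|^2\right). \label{proj}
\end{equation}
Indeed, $\|y-p\|^2\le\|p-(1-\alpha)w\|^2-\|y-(1-\alpha)w\|^2$, and the right
side of this inequality equals that of \eqref{proj} minus
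$(1-\alpha)\|y-w\|^2$.

Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$, let $B_0$ be its unit
ball, and let $E_j=\operatorname{span}\{e_0,\dots,e_j\}$. We call
$T_0:B_0\to B_0$ a \emph{chain} if $T_0(E_j\cap B_0)\subset E_{j+1}$ for all
$j\ge0$. The next lemma is the resisting oracle argument of Nemirovsky and Yudin
\cite{ny}; see also \cite{pr}.

\begin{lemma}\label{l:chain}
Let $\dim H=\infty$, $C=B$ and $G=I$, and let $T_0\in\Na(B_0)$ be a chain. For
every method with $N$ evaluations there is a linear isometry $U:\ell^2\to H$
such that $T=UT_0U^*$ belongs to $\Na(B)$ and the output $x$ of the method on
$T$ satisfies $U^*x\in E_N$. If $x$ is an $\eps$-fixed point, an
$\eps$-minimizer or an $\eps$-solution for $T$, then so is $U^*x$ for $T_0$.
\end{lemma}

\begin{proof}
Choose a unit vector $f_0$. When the method asks about $x_j$, choose a unit
vector $f_j$ orthogonal to $f_0,\dots,f_{j-1}$ and $x_1,\dots,x_j$. Put
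$\xi_j=\sum_{i<j}\langle x_j,f_i\rangle e_i$. Then $T_0\xi_j\in E_j$, and we
answer with its image under $e_i\mapsto f_i$. After the output $x=x_{N+1}$ is
returned, continue the orthonormal sequence by vectors $f_j$, $j>N$, orthogonal
to $x_1,\dots,x_{N+1}$, and set $Ue_i=f_i$. Then $U^*x_j=\xi_j$, so the answers
were those of $T$, and $U^*x\in E_N$.

Since $U^*U=I$, we have $T^n=UT_0^nU^*$ and $\Fix(T)=U\Fix(T_0)$. Hence
$T\in\Na(B)$. For $\xi=U^*x$, the last assertion follows from
$\xi-T_0\xi=U^*(x-Tx)$, $\|\xi\|\le\|x\|$ and
$\langle\xi,p\rangle=\langle x,Up\rangle$.
\end{proof}

The other three lemmas serve the upper bounds. The use of \eqref{var} along an
orbit in the next two is familiar from nonlinear ergodic theory
\cite{baillon,bb}. For $T\in\Na(C)$ and $\delta>0$, put
\begin{equation}
m=m(\delta),\qquad L=2^{12}m,\qquad W=\frac1L\sum_{k=m}^{m+L-1}T^k. \label{W}
\end{equation}
Then $W$ maps $C$ into $C$, fixes every point of $\Fix(T)$, and satisfies
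$\|Wx-Wy\|\le\|x-y\|+\delta$. One value of $W$ costs at most $4097m$ evaluations
of $T$. It is essential that the following estimate is linear in $\|x-Wx\|$.

\begin{lemma}\label{l:window}
In the notation of \eqref{W}, for all $x\in C$ and $k\ge m$,
\[
\|T^kx-x\|\le1025\,\frac km\left(\|x-Wx\|+\delta\right).
\]
\end{lemma}

\begin{proof}
Write $z_k=T^kx$, $d_k=\|z_k-x\|$, $\mathcal I=\{m,\dots,m+L-1\}$ and
$R=d_{k_0}=\max_{k\in\mathcal I}d_k$, where $k_0\in\mathcal I$. For $l\ge m$ and
$k\ge0$,
\begin{equation}
|d_{k+l}-d_l|\le\|z_{k+l}-z_l\|\le d_k+\delta. \label{sub}
\end{equation}
By \eqref{var},
\[
\|x-Wx\|^2=\frac1L\sum_{k\in\mathcal I}d_k^2
-\frac1{L^2}\sum_{k,l\in\mathcal I,\ k<l}\|z_k-z_l\|^2 .
\]
There are $L-j$ pairs with $l-k=j$. Each contributes at most $4R^2$ to the last
sum if $j<m$, and at most $d_j^2+2\delta R+\delta^2$ if $m\le j<L$. Therefore
\begin{equation}
\|x-Wx\|^2\ge\sum_{k\in\mathcal I}\frac{\min\{k,L\}}{L^2}\,d_k^2
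-\frac{R^2}{1024}-\delta R-\frac{\delta^2}2. \label{w1}
\end{equation}

Suppose that $R\ge1024\delta$. For each of the $L/4$ integers $k\in[L/8,3L/8)$,
put $k'=k_0-k$ if $k_0\ge L/2$, and $k'=k_0+k$ otherwise. Both $k$ and $k'$ lie
in $\mathcal I$ and are at least $L/8$, and \eqref{sub} gives
$R-\delta\le d_k+d_{k'}$. Squaring and summing, we obtain
\[
\frac L4(R-\delta)^2\le4\sum_{k\in\mathcal I,\ k\ge L/8}d_k^2 .
\]
Hence the sum in \eqref{w1} is at least $(R-\delta)^2/128\ge R^2/256$, and so
$\|x-Wx\|^2\ge R^2/1024$.

Thus $R\le\max\{32\|x-Wx\|,1024\delta\}$ in all cases. Every $k\ge m$ is a sum
of $\lfloor k/m\rfloor$ integers from $[m,2m)$, so \eqref{sub} yields
$d_k\le(k/m)(R+\delta)$.
\end{proof}

For an integer $\ell\ge1$ and $r>0$, call $z\in C$ \emph{$(\ell,r)$-slow} if
$\|T^{t+j}z-T^tz\|\le r$ for all $t\ge0$ and $0\le j\le\ell$.

\begin{lemma}\label{l:avg}
Let $T\in\Na(C)$, let $z$ be $(\ell,r)$-slow, and let $0<\tau\le1$,
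$0<\delta\le\tau^2r$ and $m=m(\delta)$. With at most $4\tau^{-2}(m+\ell)$
evaluations one can find $x\in C$ such that
\[
\|T^jx-x\|\le\left(j/\ell+4\tau\right)r,\qquad0\le j\le\ell,
\]
and $x$ is within $2\tau r$ of the convex hull of
$\{T^kz:0\le k\le3\tau^{-2}(m+\ell)\}$.
\end{lemma}

\begin{proof}
Put $z_t=T^tz$ and
\[
b_t=\frac1\ell\sum_{i=0}^{\ell-1}z_{t+i},\qquad
v_t=\frac1\ell\sum_{i=0}^{\ell-1}\|z_{t+i}-b_t\|^2 .
\]
Then $0\le v_t\le r^2$ and $\|b_{t+1}-b_t\|\le r/\ell$. Start at $t=0$. As long
as some $k\in[m,m+\ell]$ satisfies $v_{t+k}<v_t-\tau^2r^2$, replace $t$ by
$t+k$. There are at most $\tau^{-2}$ replacements, so only points $z_k$ with
$k\le3\tau^{-2}(m+\ell)$ are used. For the final $t$ and every
$k\in[m,m+\ell]$, \eqref{var} and \eqref{nn} give
\begin{align*}
\|T^kb_t-b_{t+k}\|^2&=\frac1\ell\sum_{i=0}^{\ell-1}\|T^kb_t-T^kz_{t+i}\|^2-v_{t+k}\\
&\le(\sqrt{v_t}+\delta)^2-v_{t+k}\le\tau^2r^2+2r\delta+\delta^2\le4\tau^2r^2 .
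\end{align*}
Take $x=T^mb_t$. For $0\le j\le\ell$, the point $T^jx$ is within $2\tau r$ of
$b_{t+m+j}$, and both assertions follow.
\end{proof}

For a contraction with factor $1-\alpha$ and additive defect $\delta$, the usual
estimate for Picard iteration leaves a residual $\delta/\alpha$. Averaging two
consecutive iterates reduces this to order $\delta/\sqrt\alpha$. The device of
estimating all distances between iterates at once comes from the analysis of
Mann's iteration in \cite{bbruck,csv}.

\begin{lemma}\label{l:two}
Let $0<\alpha\le1/2$, and let $\Phi:C\to C$ satisfy
$\|\Phi x-\Phi y\|\le(1-\alpha)\|x-y\|+\delta$ for all $x,y\in C$. Define
\begin{equation}
y_{-1}=y_0\in C,\qquad y_n=\Phi\left(\frac{y_{n-1}+y_{n-2}}2\right),\quad n\ge1.
\label{two}
\end{equation}
Then, for all $n\ge0$,
\[
\|y_n-\Phi y_n\|\le2e^{-\alpha n/2}\left(\|y_0-\Phi y_0\|+\delta\right)
+6\delta/\sqrt\alpha .
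\]
\end{lemma}

\begin{proof}
Put $w=\|y_0-\Phi y_0\|+\delta$, $d_n(j)=\|y_{n+j}-y_n\|$ and
$J=\lceil\alpha^{-1/2}\rceil$. Let $\psi(j)=\delta j(2J-j)$ for $0\le j\le J$,
and $\psi(j)=\delta J^2$ for $j\ge J$. Then
\begin{equation}
(1-\alpha)\frac{\psi(j+1)+\psi(j-1)}2+\delta\le\psi(j),\qquad j\ge1. \label{psi}
\end{equation}
Indeed, the mean on the left equals $\psi(j)-\delta$ for $j<J$, and for $j\ge J$
we use $\alpha J^2\ge1$. We claim that
\begin{equation}
d_n(j)\le(1-\alpha)^{n/2}wj+\psi(j),\qquad n\ge-1,\ j\ge0. \label{lag}
\end{equation}
This is trivial for $j=0$. Since
$\|y_j-y_0\|\le w+\max\{\|y_{j-1}-y_0\|,\|y_{j-2}-y_0\|\}$ for $j\ge1$, we have
$\|y_j-y_0\|\le wj$, which settles $n=-1$ and $n=0$. For $n,j\ge1$, pair
$y_{n+j-1}$ with $y_{n-2}$ and $y_{n+j-2}$ with $y_{n-1}$ to get
\[
d_n(j)\le(1-\alpha)\frac{d_{n-2}(j+1)+d_{n-1}(j-1)}2+\delta .
\]
Now \eqref{lag} follows from \eqref{psi} by induction on $n$. Finally,
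$\psi(1)\le3\delta/\sqrt\alpha$ and
\[
\|\Phi y_n-y_n\|\le\|\Phi y_n-y_{n+1}\|+d_n(1)
\le\tfrac12d_{n-1}(1)+\delta+d_n(1),
\]
so \eqref{lag} gives the result.
\end{proof}

\section{Main results}

\begin{theorem}\label{t:lower}
For $0<\eps\le2^{-12}$,
\begin{align*}
\Qm(\eps)+1&\ge\max\left\{\frac{m(128\,\eps^{3/2})}{64\,\eps},\
\frac{\ln(1/\eps)}{136\,\eps}\right\},\\
\Qv(\eps)+1&\ge\max\left\{\frac{m(2^{12}\eps^{2})}{64\,\eps},\
\frac{\ln(1/\eps)}{136\,\eps}\right\}.
\end{align*}
The same bounds hold for methods that are only required to succeed on those
Lipschitzian $T\in\Na(B)$ whose powers converge, uniformly on $B$ and at a
geometric rate depending on $T$, to a unique fixed point.
\end{theorem}

\begin{proof}
The proof has five steps.

\textbf{Step 1.} We construct a family of chains. Choose $0<r\le1/4$,
$0<\sigma\le1/2$ and an integer $M$ with $1\le M\le m(\sigma^2r)$. Put
$\lambda=\exp(-\sigma^2/(2M))$, choose $\beta\ge r\sqrt{1-\lambda^2}$, and put
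\[
\theta=\frac r{\sqrt{\lambda^2r^2+\beta^2}}\le1 .
\]
The smallest admissible $\beta$ gives $\theta=1$. On $e_0^\perp$, let $Z$ be the
shift $Ze_i=e_{i+1}$, let $P_r$ be the projection onto the ball of radius $r$
about $0$, and define
\[
Au=P_r(\lambda Zu+\beta e_1),\qquad
q=\theta\beta\sum_{i\ge1}(\theta\lambda)^{i-1}e_i .
\]
The mapping $A$ is a $\lambda$-contraction. Since $\|q\|=r$ and
$\lambda Zq+\beta e_1=q/\theta$, its fixed point is $q$. Also
\begin{equation}
\operatorname{dist}(q,E_n)=r(\theta\lambda)^n. \label{tail}
\end{equation}
For $x=se_0+u\in B_0$ with $u\perp e_0$, define
\begin{equation}
T_0x=\left(\tfrac12+\sigma\|Au-q\|\right)e_0+Au. \label{T0}
\end{equation}
We have $\|T_0x\|^2\le(3/4)^2+(1/4)^2<1$, and $T_0$ is a chain. The power
$T_0^n$ is given by \eqref{T0} with $A^n$ in place of $A$. So the only fixed
point is $p=\frac12e_0+q$, and
\begin{equation}
\|T_0^nx-T_0^nx'\|\le\sqrt{1+\sigma^2}\,\|A^nu-A^nu'\|
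\le\sqrt{1+\sigma^2}\,\lambda^n\|x-x'\|. \label{lip}
\end{equation}
In particular, $T_0$ is Lipschitzian, its powers converge uniformly and
geometrically to $p$, and $T_0^n$ is nonexpansive for $n\ge M$. As
$\|A^nu-A^nu'\|\le2r$, the first inequality in \eqref{lip} also gives
\[
\|T_0^nx-T_0^nx'\|\le\|x-x'\|+\sigma^2r .
\]
For $n<M$ we have $\sigma^2r<a_n$. Hence $T_0\in\Na(B_0)$. The mapping $UT_0U^*$
of Lemma~\ref{l:chain} inherits the properties listed in the theorem.

\textbf{Step 2.} Consider a successful method with $N$ evaluations. By
Lemma~\ref{l:chain}, for each choice of the parameters there is a point
$x=se_0+u\in E_N\cap B_0$ which is an $\eps$-minimizer, respectively an
$\eps$-solution, for $T_0$. Put $y=T_0x$, $v=Au$ and $D=\|v-q\|$. Since
$v\in E_{N+1}$,
\begin{equation}
D\ge r(\theta\lambda)^{N+1}. \label{D}
\end{equation}
In both cases $\|x\|^2-\|p\|^2\le2\eps$, because
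$\|x\|^2-\|p\|^2\le2\langle x,x-p\rangle$. As $x,y\in B_0$ and
$\|x-y\|\le\eps$, it follows that
\begin{equation}
\sigma D+\|v\|^2-r^2\le\|y\|^2-\|p\|^2\le4\eps. \label{n1}
\end{equation}
For an $\eps$-solution we have in addition
\begin{equation}
\tfrac12\sigma D+\langle v,v-q\rangle\le\langle y,y-p\rangle
\le\langle x,x-p\rangle+3\eps\le4\eps. \label{n2}
\end{equation}

\textbf{Step 3.} For $\eps$-minimizers, take
\[
r=2\sqrt\eps,\qquad\sigma=4r,\qquad M=m(128\,\eps^{3/2}),\qquad\theta=1 .
\]
We have $\|v\|^2-r^2\ge2\langle v-q,q\rangle\ge-2rD$. So \eqref{n1} gives
$2rD\le4\eps=r^2$. By \eqref{D}, $\lambda^{N+1}\le1/2$, and therefore
\[
N+1\ge\frac{2M\ln2}{\sigma^2}\ge\frac M{64\,\eps}.
\]

\textbf{Step 4.} For $\eps$-solutions, take
\[
r=\tfrac14,\qquad\sigma=128\,\eps,\qquad M=m(2^{12}\eps^2),\qquad\theta=1 .
\]
Put $t=(N+1)\sigma^2/M$, and let $q'$ be the orthogonal projection of $q$ onto
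$E_{N+1}$. By \eqref{tail}, $\|q'\|^2=r^2(1-e^{-t})\le t/16$. Thus
\[
\langle v,v-q\rangle=\langle v,v-q'\rangle\ge-\tfrac14\|q'\|^2\ge-\frac t{64}.
\]
Now \eqref{D} and \eqref{n2} give $16\eps e^{-t/2}-t/64\le4\eps$. This is false
when $t\le256\eps$, since then $e^{-t/2}>1/2$. Hence $t>256\eps$, which means
that $N+1>M/(64\eps)$.

\textbf{Step 5.} To obtain the logarithm in both cases, take
\[
r=\tfrac14,\qquad\sigma=\beta=2\sqrt\eps,\qquad M=1 .
\]
This is admissible because $1-\lambda^2\le4\eps=\beta^2$. Here $T_0$ is
nonexpansive. We show first that $\|v\|=r$. Otherwise $v=\lambda Zu+\beta e_1$
and $\|u\|\le r+\eps\le1/2$, so that
\[
\|v\|^2-\|u\|^2=\beta^2-(1-\lambda^2)\|u\|^2\ge3\eps .
\]
This contradicts $\|v\|^2-\|u\|^2\le\|v-u\|(\|v\|+\|u\|)\le\eps$.

Consequently \eqref{n1} gives $D\le2\sqrt\eps$. Since
$\theta^{-2}=\lambda^2+64\eps\le e^{64\eps}$, we have
$\theta\lambda\ge e^{-34\eps}$. By \eqref{D},
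\[
e^{-34\eps(N+1)}\le8\sqrt\eps\le\eps^{1/4},
\]
and so $N+1\ge\ln(1/\eps)/(136\eps)$.
\end{proof}

\begin{remark}
If $\alpha_n>0$ and $\alpha_{n-1}/\alpha_n\to1$, then $\alpha_n^{1/n}\to1$.
Geometric convergence of the powers therefore implies \eqref{ar}. Thus the
mappings in Theorem~\ref{t:lower} satisfy the hypotheses of \cite{ko} for every
choice of parameters admitted there.
\end{remark}

\begin{remark}\label{r:dist}
Take $r=1/4$ and $M=\theta=1$, and let $\sigma\to0$. By Lemma~\ref{l:chain} and
\eqref{tail}, no method with a fixed number of evaluations guarantees
$\|x-x^*\|\le1/5$, even for nonexpansive mappings. Obstructions of this kind are
well known; compare \cite{zhang}.
\end{remark}

We next show that the first bound of Theorem~\ref{t:lower} is attained.

\begin{theorem}\label{t:min}
There are absolute constants $c,K_0>0$ such that, for $0<\eps\le2^{-12}$, some
method returns an $\eps$-minimizer for every $T\in\Na(C)$ with at most
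\[
K_0\,\frac{m(c\,\eps^{3/2})+\ln(1/\eps)}{\eps}
\]
evaluations.
\end{theorem}

\begin{proof}
Put $c_1=44\cdot1025$, $K=32c_1$, $h=\eps/(3+2K)$ and $\delta=h^{3/2}$. Let $m$
and $W$ be as in \eqref{W}, and let $i_0\ge0$ be the largest integer with
$2^{i_0}\le\min\{m,\ln(1/h)\}$. Note that $2^{i_0}\le h^{-1/2}$. For
$0\le i\le i_0$, define
\[
\alpha_i=2^ih,\qquad\Phi_ix=P_C\left((1-\alpha_i)Wx\right).
\]
Lemma~\ref{l:two} applies to $\Phi_i$ with $\alpha=\alpha_i$. Moreover
$\delta/\sqrt{\alpha_i}\le h$ and $\|\Phi_ix-Wx\|\le\alpha_i$ on $C$.

\textbf{Step 1.} We generate candidates. From any point of $C$, make
$\lceil2\ln(1/h)/\alpha_{i_0}\rceil$ preliminary steps of \eqref{two} with
$\Phi_{i_0}$. Then perform stages $i=i_0,i_0-1,\dots,0$. Stage $i$ restarts
\eqref{two}, with $\Phi_i$, from the last point computed, and makes $n_i$ steps,
where
\[
n_{i_0}=\left\lceil\frac{16+4\ln(1/h)}{\alpha_{i_0}}\right\rceil,\qquad
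n_i=\left\lceil\frac{16}{\alpha_i}\right\rceil\quad(i<i_0).
\]
The points $y_1,\dots,y_{n_i}$ of stage $i$ are its \emph{candidates}.

By Lemma~\ref{l:two}, the preliminary run ends with
$\|y-Wy\|\le12h+\alpha_{i_0}\le16\alpha_{i_0}$. If stage $i$ starts with
$\|y_0-Wy_0\|\le16\alpha_i$, the same lemma gives
\[
\|y_n-Wy_n\|\le36\alpha_ie^{-\alpha_in/2}+7\alpha_i .
\]
At $n=n_i$ this is at most $8\alpha_i$, which is the starting condition for the
next stage. So every candidate $y$ of stage $i$ satisfies
$\|y-Wy\|\le43\alpha_i$, and Lemma~\ref{l:window} gives
\begin{equation}
\|T^ky-y\|\le c_1\alpha_i\,k/m,\qquad k\ge m. \label{drift}
\end{equation}

\textbf{Step 2.} Select a stage $i$ and a candidate $y$ of that stage for which
$\|y\|^2+8^iKh$ is least. We show that
\begin{equation}
\|y\|^2+8^iKh\le\|p\|^2+\eps,\qquad p\in\Fix(T). \label{sel}
\end{equation}
Suppose that this fails for some $p$. Then it fails for that $p$ and all
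candidates of all stages. Within stage $i$, write $\alpha=\alpha_i$ and
$s_n=\|y_n-p\|^2$. For $x\in C$,
\begin{align*}
(1-\alpha)\|Wx-p\|^2&\le(1-\alpha)(\|x-p\|+\delta)^2\\
&\le\left(1-\frac\alpha2\right)\|x-p\|^2+\frac{3\delta^2}\alpha,
\end{align*}
and $\delta^2/\alpha\le\alpha h$. Hence \eqref{proj} and convexity give
\begin{align*}
s_n&\le\left(1-\frac\alpha2\right)\frac{s_{n-1}+s_{n-2}}2
+\alpha\left(3h+\|p\|^2-\|y_n\|^2\right)\\
&\le\left(1-\frac\alpha2\right)\frac{s_{n-1}+s_{n-2}}2+\alpha b_i,
\qquad b_i=(8^i-2)Kh .
\end{align*}
Induction applied to $s_n-2b_i$ yields
\begin{equation}
s_n\le2b_i+e^{-\alpha n/4}\max\{s_0-2b_i,0\}. \label{rec}
\end{equation}

Let $S_i$ be the last value of $s_n$ in stage $i$. If $i_0=0$, then \eqref{rec}
gives $S_0\le-2Kh+e^{-4}h(4+2Kh)<0$, which is impossible. If $i_0\ge1$, it gives
$S_{i_0}\le2\cdot8^{i_0}Kh+4e^{-4}h\le3\cdot8^{i_0}Kh$. By downward induction,
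for $1\le i<i_0$,
\[
S_i\le2\cdot8^iKh+e^{-4}\cdot3\cdot8^{i+1}Kh\le3\cdot8^iKh .
\]
Finally $S_0\le-2Kh+26e^{-4}Kh<0$, again a contradiction. This proves
\eqref{sel}.

\textbf{Step 3.} We turn the selected candidate $y$, of stage $i$, into an
$\eps$-minimizer. Put $\ell=2^i\le m$, $\tau=2^{-i}$, $r=4c_1\alpha_i$ and
$z=T^{2m}y$. For $t\ge0$ and $0\le j\le\ell$, \eqref{drift} gives
\[
\|T^{t+j}z-T^tz\|\le\|T^{m+j}y-T^my\|+\delta\le3c_1\alpha_i+\delta\le r .
\]
Thus $z$ is $(\ell,r)$-slow. Also $\delta\le2^{-i}h\le\tau^2r$.
Lemma~\ref{l:avg} produces a point $x$ with
\[
\|Tx-x\|\le5\cdot2^{-i}r=20c_1h\le\eps .
\]
This point is within $8c_1h$ of a convex combination of points $T^ky$ with
$2m\le k\le8\cdot4^im$. By \eqref{drift}, $\|x-y\|\le16c_18^ih$. Hence
$\|x\|^2\le\|y\|^2+8^iKh$, and \eqref{sel} shows that $x$ is an
$\eps$-minimizer.

\textbf{Step 4.} It remains to count evaluations. Step 1 computes
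$O\bigl(h^{-1}(1+2^{-i_0}\ln(1/h))\bigr)$ values of $W$, at a cost of $O(m)$
each. By the choice of $i_0$, we have
$m2^{-i_0}\ln(1/h)\le2\max\{m,\ln(1/h)\}$. Step 2 needs no evaluations, and
Step 3 needs at most $10\cdot4^im\le10m/h$. The total is
$O\bigl((m+\ln(1/h))/h\bigr)$.
\end{proof}

\begin{theorem}\label{t:vi}
Let $0<\kappa\le\Lambda$, and let $G:C\to H$ be $\kappa$-strongly monotone,
$\Lambda$-Lipschitzian and bounded in norm by $\Lambda$. There are $c,K_0>0$,
depending only on $\kappa$ and $\Lambda$, such that, for $0<\eps\le2^{-12}$,
some method returns an $\eps$-solution of \eqref{vi} for every $T\in\Na(C)$ with
at most $K_0\,\eps^{-1}m(c\,\eps^2)\ln(1/\eps)$ evaluations.
\end{theorem}

\begin{proof}
The implied constants below depend only on $\kappa$ and $\Lambda$. Let
$0<h\le\min\{1/2,\kappa/\Lambda^2\}$ and $\delta=h^2$, and take $m$ and $W$ from
\eqref{W}. For $x_0\in C$, define
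\[
x_{n+1}=P_C(I-hG)Wx_n .
\]
Since $1-2h\kappa+h^2\Lambda^2\le1-h\kappa$, the mapping $I-hG$ is a
$(1-h\kappa/2)$-contraction. Therefore
\[
\|x_{n+j}-x_n\|\le2e^{-h\kappa n/2}+\frac{2\delta}{h\kappa},\qquad n,j\ge0 .
\]
Put $n_0=\lceil2\ln(1/h)/(h\kappa)\rceil$ and $x=x_{n_0}$. The later iterates
are used only in the analysis. As $\|x_{n+1}-Wx_n\|\le h\Lambda$, all the points
$x_n$ and $Wx_n$ with $n\ge n_0$ are within $O(h)$ of $x$. For such $n$ and for
$p\in\Fix(T)$,
\begin{align*}
\|x_{n+1}-p\|^2&\le\|Wx_n-p\|^2-2h\langle GWx_n,Wx_n-p\rangle+h^2\Lambda^2\\
&\le\|x_n-p\|^2-2h\langle Gx,x-p\rangle+O(h^2).
\end{align*}
This holds for every $n\ge n_0$, and the left side is nonnegative. Hence
$\langle Gx,x-p\rangle\le O(h)$.

Since $\|x-Wx\|=O(h)$, Lemma~\ref{l:window} shows that $T^mx$ and $T^{m+1}x$ are
within $O(h)$ of $x$. So $T^mx$ is an $O(h)$-solution, obtained with $O(mn_0)$
evaluations. Take for $h$ a sufficiently small multiple of $\eps$.
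\end{proof}

For comparison, we treat the problem in which no particular fixed point is
selected. Here the two costs $1/\eps$ and $m$ are added rather than multiplied.

\begin{theorem}\label{t:fix}
There are absolute constants $c,K_0>0$ such that, for $0<\eps\le2^{-12}$,
\[
\max\left\{\frac1{16\eps},\left\lfloor\frac{m(8\eps)}2\right\rfloor\right\}
\le\Qf(\eps)\le K_0\left(\frac1\eps+m(c\eps)\ln^3(1/\eps)\right).
\]
If $a_n=O(n^{-d})$ for some $d>0$, then $\Qf(\eps)=O(\eps^{-1}+\eps^{-1/d})$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} The lower bound of order $1/\eps$ is known \cite{dw,pr}, and it
also follows from \eqref{T0}. Take $r=1/4$ and $M=\theta=1$, and choose $\sigma$
so that $\lambda=1-8\eps$. An $\eps$-fixed point $se_0+u\in E_N$ satisfies
\[
\eps\ge\|u-Au\|\ge(1-\lambda)\|u-q\|\ge2\eps\lambda^N\ge2\eps(1-8\eps N).
\]
So $N\ge1/(16\eps)$, and Lemma~\ref{l:chain} applies.

\textbf{Step 2.} Let $n=\lfloor m(8\eps)/2\rfloor$, which we may assume to be
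positive. Let $\Gamma:[1,n]\to B_0$ be the piecewise affine path with
$\Gamma(j)=4\eps e_j$ at the integers. Define
\[
\varphi(x)=\min\Bigl\{n,\ 1+\max_{1\le j\le n}
j\min\{1,|\langle x,e_j\rangle|/\eps\}\Bigr\},\qquad T_0=\Gamma\circ\varphi .
\]
This is a Lipschitzian chain. If $\|x-\Gamma(t)\|\le\eps$ and $j$ is an integer
nearest to $t$, then $\langle x,e_j\rangle\ge\eps$, and so
\begin{equation}
\varphi(x)\ge\min\{n,t+\tfrac12\}. \label{adv}
\end{equation}
It follows that $T_0^k$ is the constant $\Gamma(n)$ for $k\ge2n$. For $k<2n$,
the range of $T_0^k$ has diameter at most $8\eps<a_k$. Thus $T_0\in\Na(B_0)$.
If $x$ is an $\eps$-fixed point, then \eqref{adv} with $t=\varphi(x)$ forces
$\varphi(x)=n$. So $\langle x,e_n\rangle\ne0$, and Lemma~\ref{l:chain} gives
$\Qf(\eps)\ge n$.

\textbf{Step 3.} For the upper bounds, let $J=\lceil\log_2(2e^{50}/\eps)\rceil$
and $r_0=2$. For $0\le j<J$, put
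\begin{gather*}
\tau_j=\max\{J^{-1},(j+1)^{-2},(J-j)^{-2}\},\\
\delta_j=\tau_j^22^{-j},\qquad r_{j+1}=(\tfrac12+5\tau_j)r_j .
\end{gather*}
Then $r_j\ge2^{-j}$, and $\sum_j\tau_j\le5$ gives $r_J\le2^{1-J}e^{50}\le\eps$.

Every point of $B$ is $(2^J,r_0)$-slow. Given a $(2^{J-j},r_j)$-slow point,
apply Lemma~\ref{l:avg} with $\tau_j$ and $\delta_j$, and apply
$T^{m(\delta_j)}$ to the result. The last operation adds at most
$\delta_j\le\tau_jr_j$ to the estimate of the lemma, so the new point is
$(2^{J-j-1},r_{j+1})$-slow. After $J$ rounds we have a $(1,r_J)$-slow point,
which is an $\eps$-fixed point. The number of evaluations is at most
\[
5\sum_{j<J}\tau_j^{-2}\left(2^{J-j}+m(\delta_j)\right).
\]
The terms $2^{J-j}$ contribute $O\bigl(2^J\sum_j(j+1)^42^{-j}\bigr)=O(1/\eps)$.
With $i=J-j$ we have $\delta_j\ge i^{-4}2^{i-J}\ge c\,2^{i/2}\eps$ for an
absolute $c>0$. So the other terms contribute at most
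\[
5\sum_{i=1}^J\min\{J^2,i^4\}\,m(c\,2^{i/2}\eps).
\]
This is always $O(J^3m(c\eps))$. If $a_n=O(n^{-d})$, then $m(t)=O(1+t^{-1/d})$,
and the sum is $O(J^3+\eps^{-1/d})$.
\end{proof}

Theorems~\ref{t:lower}--\ref{t:fix} have the following consequences, in which
$\eps\to0$.

\begin{corollary}
Let $a_n=n^{-d}$ with $d>0$. Then, with constants depending only on $d$,
\begin{gather*}
\Qf(\eps)\asymp\eps^{-\max\{1,1/d\}},\qquad
\Qm(\eps)\asymp\eps^{-1-3/(2d)},\\
\eps^{-1-2/d}\lesssim\Qv(\eps)\lesssim\eps^{-1-2/d}\ln(1/\eps).
\end{gather*}
\end{corollary}

\begin{proof}
In this case $m(t)=\lceil t^{-1/d}\rceil$.
\end{proof}

\begin{corollary}
For nonexpansive mappings, that is, for $a_n\equiv0$, both $\Qm(\eps)$ and
$\Qv(\eps)$ have order $\eps^{-1}\ln(1/\eps)$. For a general sequence $a$:
\begin{enumerate}
\item $\Qm(\eps)=O(\eps^{-1}\ln(1/\eps))$ if and only if $a_n=O(e^{-bn})$ for
some $b>0$;
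\item $\Qf(\eps)=O(\eps^{-1})$ if and only if $a_n=O(1/n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first assertion is the case $m\equiv1$ of
Theorems~\ref{t:lower}--\ref{t:vi}. Since $a$ is nonincreasing, $m(t)\le n$ is
equivalent to $a_n\le t$. Hence $m(t)=O(\ln(1/t))$ as $t\to0$ exactly when $a_n$
decays exponentially, and $m(t)=O(1/t)$ exactly when $a_n=O(1/n)$. Now (1)
follows from Theorems~\ref{t:lower} and \ref{t:min}, and (2) from
Theorem~\ref{t:fix}.
\end{proof}

\begin{remark}
The bounds for $\Qm$ agree for every sequence $a$, up to constants outside and
inside $m$. Those for $\Qv$ may differ by a factor $\ln(1/\eps)$, and we do not
know whether this factor is needed when $a_n=n^{-d}$. Randomized methods are not
covered by the lower bounds proved here.
\end{remark}

\begin{thebibliography}{99}

\bibitem{baillon} J.-B. Baillon, Un th\'eor\`eme de type ergodique pour les
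contractions non lin\'eaires dans un espace de Hilbert, C. R. Acad. Sci. Paris
S\'er. A 280 (1975), 1511--1514.

\bibitem{bbruck} J.-B. Baillon and R. E. Bruck, The rate of asymptotic
regularity is $O(1/\sqrt n)$, in: Lecture Notes in Pure and Appl. Math. 178,
Dekker, 1996, 51--81.

\bibitem{bcl} M. Bravo, R. Cominetti and J. Lee, Minimax-optimal Halpern
iterations for Lipschitz maps, arXiv:2601.15996.

\bibitem{bb} H. Br\'ezis and F. E. Browder, Nonlinear ergodic theorems, Bull.
Amer. Math. Soc. 82 (1976), 959--961.

\bibitem{csv} R. Cominetti, J. A. Soto and J. Vaisman, On the rate of
convergence of Krasnosel'ski\u{\i}--Mann iterations and their connection with
sums of Bernoullis, Israel J. Math. 199 (2014), 757--772.

\bibitem{dia} J. Diakonikolas, Pushing the complexity boundaries of fixed-point
equations: adaptation to contraction and controlled expansion, arXiv:2506.17698.

\bibitem{dw} J. Diakonikolas and P. Wang, Potential function-based framework for
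minimizing gradients in convex and min-max optimization, SIAM J. Optim. 32
(2022), 1668--1697.

\bibitem{gk} K. Goebel and W. A. Kirk, A fixed point theorem for asymptotically
nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972), 171--174.

\bibitem{halpern} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer.
Math. Soc. 73 (1967), 957--961.

\bibitem{ko} \.I. Karahan and M. \"Ozdemir, Convergence theorems for
hierarchical fixed point problems and variational inequalities, arXiv preprint,
March 2014.

\bibitem{lieder} F. Lieder, On the convergence rate of the Halpern-iteration,
Optim. Lett. 15 (2021), 405--418.

\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method
Efficiency in Optimization, Wiley, 1983.

\bibitem{pr} J. Park and E. K. Ryu, Exact optimal accelerated complexity for
fixed-point iterations, Proc. 39th International Conference on Machine Learning,
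2022.

\bibitem{ss} S. Sabach and S. Shtern, A first order method for solving convex
bilevel optimization problems, SIAM J. Optim. 27 (2017), 640--660.

\bibitem{sahu} D. R. Sahu, Fixed points of demicontinuous nearly Lipschitzian
mappings in Banach spaces, Comment. Math. Univ. Carolin. 46 (2005), 653--666.

\bibitem{schu} J. Schu, Approximation of fixed points of asymptotically
nonexpansive mappings, Proc. Amer. Math. Soc. 112 (1991), 143--151.

\bibitem{st} T. Shimizu and W. Takahashi, Strong convergence theorem for
asymptotically nonexpansive mappings, Nonlinear Anal. 26 (1996), 265--272.

\bibitem{yamada} I. Yamada, The hybrid steepest descent method for the
variational inequality problem over the intersection of fixed point sets of
nonexpansive mappings, in: Inherently Parallel Algorithms in Feasibility and
Optimization and Their Applications, North-Holland, 2001, 473--504.

\bibitem{zhang} H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained
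algorithm solves convex simple bilevel problems, arXiv:2409.06530.

\end{thebibliography}

\end{document}
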